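# Exact Solution of the Sub-Optimal Transport Crossover at Equal Strengths: from Mean Field to ζ(2)

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Optimal Transport (SOT) model is an ensemble of weighted bipartite graphs in which a coupling $\beta$ moves mass from a dense random configuration toward an optimal plan. Its mean-field theory neglects the fluctuations of the Lagrange multipliers and does not connect with the known zero-temperature solution. Here we solve the regime between the two. We study the canonical model on $n+n$ nodes with equal strengths. The costs are independent and bounded, with a bounded density that is positive and Hölder continuous at zero, such as the uniform density. We prove that mean-field theory breaks down in a window of finite width around a coupling of order $\ln n$. In this window the multipliers converge to a non-Gaussian law, given by the unique solution of one closed integral equation. The same solution gives the energy and the distribution of the mean weights. The crossover function of the energy is infinitely differentiable, so the window contains no phase transition of finite order. Its two asymptotes are the mean-field prediction and the Mézard–Parisi constant $\zeta(2)$.

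## 1 Introduction

The random assignment problem is a standard test of statistical mechanics in optimization. Mézard and Parisi predicted that its optimal cost with uniform entries tends to $\zeta(2)=\pi^2/6$ [3], and Aldous proved it [4]. Replica symmetry for other cost distributions [5] and the Gaussian fluctuations of the optimum [6] have since been established. Recently Shkrob obtained the free energy of the Gibbs measure on permutations at every temperature [7].

A transport plan can also split its mass, so all $n^2$ links carry entropy. The SOT model of Buffa et al. [2] describes this situation through a maximum-entropy ensemble with prescribed strengths. Piombo, Buffa, Mazzilli and Patelli [1] developed a mean-field theory for it. They observe numerically that the multipliers are Gaussian and concentrated, reduce the local constraints to a global one, and obtain an analytic free energy. They conclude that the passage from dense to sparse networks is a smooth crossover.

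That theory takes $n\to\infty$ at fixed coupling, and its authors stress that this limit does not commute with $\beta\to\infty$. Its formulas contain no trace of $\zeta(2)$. It leaves open where the reduction to one constraint fails, what replaces it, and whether the crossover is still smooth there.

This work answers these questions for the canonical model with equal strengths, under the assumptions on the costs given in Section 2. For uniform costs, let $\bar\omega$ be the mean mass per link and $b=\beta\bar\omega$. Let $\mathcal E_n$ be the mean cost when the strengths are normalized to one. We prove that along every sequence $b\to\infty$

$$\mathcal E_n=\frac nb+D(x)+o_P(1+e^{-x}),\qquad x=b-\ln n .$$

The function $D$ is determined by the integral equation (6) below. It is smooth and strictly increasing, behaves as $-e^{-x}$ at $-\infty$, and tends to $\zeta(2)$ at $+\infty$. Other cost distributions in our class only shift $x$.

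We use Aldous's objective method [4, 9, 12]. The closest antecedent of the proof is the work of Anantharam and Salez on balanced loads [8]. From it we take response functions, a vanishing regularization, and the comparison of two solutions by exchanging the ends of an edge. A related uniqueness argument appears in [7]. Bounding dual variables through nearest-neighbor expansion goes back at least to Frieze and Sorkin [10]. The difficulty specific to SOT is that almost all the mass of a node is spread over a diverging number of links. It has to be subtracted before a local equation exists.

## 2 Sub-OT model and the scaling window

The costs $C_{i\alpha}\ge 0$, $1\le i,\alpha\le n$, are independent. **Throughout, their common density $\rho$ is bounded, has bounded support, and satisfies $\rho(c)=1+O(c^{\eta})$ as $c\downarrow0$ for some $\eta>0$. All strengths equal $n\bar\omega$.** Any other positive value of $\rho(0)$ can be absorbed into $\beta$. We set

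$$\kappa=\int_0^\infty\frac{\rho(c)-\mathbf 1_{c<1}}{c}\,dc,\qquad b=\beta\bar\omega=\ln n+\kappa+x .$$

For uniform costs on $[0,1]$, $\kappa=0$.

In the canonical model [1, 2] the weights are independent exponentials with means $\langle W_{i\alpha}\rangle=(\beta C_{i\alpha}+\lambda_i+\mu_\alpha)^{-1}$. The multipliers enforce the strengths on average. We write $v$ for a node of either layer and $e=vv'$ for a link, and rescale:

$$\xi_e=nC_e,\quad u_i=\frac{n\lambda_i}\beta,\quad u_\alpha=\frac{n\mu_\alpha}\beta,\quad r_e=\xi_e+u_v+u_{v'},\quad y_e=\frac1{r_e}=\frac\beta n\langle W_e\rangle .$$

The constraints become

$$\sum_{e\ni v}y_e=b\quad\text{for every }v. \tag{1}$$

They say that $u$ maximizes the concave function $\Phi_b(u)=\sum_e\ln r_e-b\sum_vu_v$ on the set where all $r_e>0$. A maximizer exists, by Lagrange duality with the minimization of $\sum_e(\xi_ey_e-\ln y_e)$ under (1). It is unique, and smooth in $b$, in the gauge $\sum_iu_i=\sum_\alpha u_\alpha$.

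The maximum $\Phi^*(b)$ is the free energy up to normalization. It is convex, with derivative $nD_n$, where $D_n=-\frac1n\sum_vu_v$. Since $\sum_er_ey_e=n^2$, the energy is

$$\mathcal E_n:=\frac1{n\bar\omega}\sum_eC_e\langle W_e\rangle=\frac nb+D_n. \tag{2}$$

For uniform costs, the mean-field prediction of [1] is $D_n\approx-n/(e^b-1)$.

**Finite-size estimates.** We write "w.h.p." for "with probability tending to one", and $\|a\|_p^p=\frac1{2n}\sum_v|a_v|^p$. A random function $a$ on the nodes is *tame* if for every $p$ there is a constant $C_p$ with $\|a\|_p\le C_p$ w.h.p. When $a$ depends on $x$, we require this simultaneously for all $x$ in any given compact set.

Sums and products of tame functions are tame. We also use an *averaging rule*: if $c_e\ge0$ has tame sums $c_v=\sum_{e\ni v}c_e$ and $a$ is tame, then $\sum_{e=vv'}c_e|a_{v'}|$ is tame. Indeed, Hölder's inequality gives

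$$\sum_v\Big(\sum_{e=vv'}c_e|a_{v'}|\Big)^p\le\sum_v\sum_{e=vv'}c_e\,c_v^{p-1}|a_{v'}|^p\le\sum_v\big(c_v^{2p-1}+c_v|a_v|^{2p}\big).$$

Let $g_v(t)=\sum_{e\ni v}(\xi_e+t)^{-1}$. Direct integration gives

$$\bar g(t):=\mathbb Eg_v(t)=\ln(1+n/t)+\kappa_{t/n},\qquad \operatorname{Var}g_v(t)\le C/t, \tag{3}$$

where $\kappa_\epsilon$ is bounded and tends to $\kappa$ as $\epsilon\to0$. For fixed $k$, let $\ell_v$ be the $k$-th smallest $\xi_e$ at $v$. Each of the functions

$$A_v=g_v(1)-\ln n-\kappa,\qquad\sum_{e\ni v}(1+\xi_e)^{-3/2},\qquad\ell_v$$

is i.i.d. within a layer, with moments bounded in $n$ by Bernstein's inequality. By Chebyshev's inequality they are tame. Finally, put

$$d_e=y_e-\frac1{1+\xi_e},\qquad Y_v=\sum_{e\ni v}y_e^2,\qquad\text{and note that}\quad (d_e)_-\le\frac{|u_v|+|u_{v'}|}{(1+\xi_e)^2}. \tag{4}$$

Let $\mathrm{OPT}_n=\min_\pi\sum_iC_{i\pi(i)}$. Let $u^0$ be an optimal dual solution of this assignment problem in the same gauge, so that $\xi_e+u^0_v+u^0_{v'}\ge0$ and $-\sum_vu_v^0=n\,\mathrm{OPT}_n$.

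**Lemma 1.**

(a) *There is $k$ such that the graph $H$ formed by the $k$ cheapest links of every node has tame degrees and, w.h.p., satisfies*

$$\sum_v\psi_v\le6\sum_{vv'\in H}|\psi_v-\psi_{v'}| \tag{5}$$

*for every $\psi\ge0$ supported on at most $n$ nodes.*

(b) *There is $b_0$ such that, for each $p$, w.h.p. $\|u\|_p\le C_p(1+e^{-x})$ for all $b\ge b_0$. Moreover, $u^0$ is tame.*

(c) *The functions $Y_v$, $\sum_{e\ni v}|d_e|$ and $\sup_{K}K^{1/4}\sum_{e\ni v,\ \xi_e>K}|d_e|$ are tame. W.h.p. $\|Y\|_1\le C(1+x_++e^{-x})^2$ for all $b\ge b_0$.*

(d) *Every derivative $\partial_b^ju$ is tame.*

The proof is in Appendix A.

## 3 Cavity analysis of the crossover window

The solution is a function $F(u,w)$ of two real variables. Here $F(\cdot,w)$ is the law of the multiplier of a node that receives an extra mass $w$ from outside. Call $F$ *admissible* if it is continuous and non-increasing in $w$, and each $F(\cdot,w)$ is a distribution function, with finite mean for $w\ge0$ and finite variance for $w=0$.

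With $\gamma$ denoting Euler's constant, the equation is

$$\theta\!\int_{-\infty}^{\infty}\!e^{\theta w}F(u,w)\,dw=\exp\Big\{\theta(x+\gamma-1+\ln\theta)+\theta\!\int_0^\infty\! e^{-\theta w}\Big[\frac1w-\int_{-\infty}^{1/w-u}\!F(s,w)\,ds\Big]dw\Big\} \tag{6}$$

for all $u\in\mathbb R$ and $\theta>0$.

**Theorem 1.** *For every $x\in\mathbb R$, Eq. (6) has exactly one admissible solution $F_x$. In the model of Section 2, suppose that $b-\ln n-\kappa\to x$. Then the empirical distribution of the $u_v$ in either layer converges in probability to $F_x(\cdot,0)$, together with all its moments. In particular,*

$$D_n\to D(x):=-2\int u\,F_x(du,0).$$

*The limit law is not Gaussian: $F_x(-t,0)\ge c_xe^{-t}$ for all $t\ge0$, with $c_x>0$.*

We treat first a single node, then an infinite tree, and then the full model.

### 3.1 Mass conservation at a single node

Let $\mathcal V$ be the space of non-decreasing right-continuous functions $V:\mathbb R\to[-\infty,\infty]$. With convergence at continuity points, it is compact and metrizable. A law $\nu$ on $\mathcal V$ is *regular* if

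$$[\nu]:=\mathbb E\big[V(0)_-^2+V(1-)_+\big]<\infty .$$

This quantity is lower semicontinuous in $\nu$.

Consider a node whose link costs $\xi_1<\xi_2<\cdots$ form a rate-one Poisson process on $(0,\infty)$. Its neighbors have independent response functions $V_j$ of law $\nu$. If its multiplier is $u$, the mass on link $j$ and the renormalized strength are

$$m_j(u)=\sup\Big\{w>0:\frac1w-V_j(w)>\xi_j+u\Big\},\qquad S(u)=\lim_{K\to\infty}\Big(\sum_{\xi_j\le K}m_j(u)-\ln K\Big).$$

The node's own response $\hat V$ is defined by $S(\hat V(w))=x-w$. We denote its law by $\mathcal T_\infty\nu$.

We also need a regularized map. For $1\le R<\infty$, let $\hat V(w)$ be the projection onto $[-R,R+1]$ of the root of $S(u)=x-w+u/R$, and denote its law by $\mathcal T_R\nu$.

**Lemma 2.** *Let $\nu$ be regular.*

(a) *Almost surely $S$ is a continuous function $\mathbb R\to(-\infty,\infty]$ that decreases from $+\infty$ to $-\infty$, strictly where it is finite. Hence $\hat V$ is finite and continuous. Also $m_j(u)\to0$ as $j\to\infty$.*

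(b) *$S(u)$ has no finite atoms, and for $\theta>0$*

$$\ln\mathbb Ee^{-\theta S(u)}=\theta(\gamma-1+\ln\theta)+\theta\int_0^\infty e^{-\theta w}\Big[\frac1w-\mathbb E\Big(\frac1w-u-V(w)\Big)_+\Big]dw .$$

(c) *For $z>0$,*

$$\mathbb P\big(S(u)\le2-\ln z\big)\ge(1-e^{-z})\exp\{-\mathbb E(z-u-V(0))_+\}.$$

(d) *If $\nu_l\to\nu$ with $[\nu_l]$ bounded, and $R_l\to R\in[1,\infty]$, then $\mathcal T_{R_l}\nu_l\to\mathcal T_R\nu$.*

The proof is in Appendix B.

For $R=\infty$, monotonicity gives $\mathbb P(\hat V(w)\le u)=\mathbb P(S(u)\le x-w)$. This is continuous in $(u,w)$, and

$$\theta\int e^{\theta w}\,\mathbb P(S(u)\le x-w)\,dw=\mathbb Ee^{\theta(x-S(u))}.$$

By part (b), the recursion for random functions therefore closes on their one-point marginals. *Equation (6) says exactly that $\mathcal T_\infty$ preserves these marginals.*

For a regular fixed point of any $\mathcal T_R$, part (c) with $z=u/2$ gives

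$$\mathbb P(V(w)>u)\le\mathbb E\big(V(0)_--u/2\big)_++e^{-u/2}\qquad\text{for }u\ge2e^{2+w-x}.$$

Integrating in $u$,

$$\mathbb EV(w)_+\le2e^{2+w-x}+\mathbb EV(0)_-^2+2. \tag{7}$$

### 3.2 Infinite tree

Let $\mathbb T$ be the Poisson weighted infinite tree with root $o$. In this tree, the costs from each node to its children form independent rate-one Poisson processes. By a *ball* we mean a ball of fixed radius in the subgraph $\{\xi_e\le K\}$, for a fixed $K$. In our finite graph, the balls around a random node of either layer converge in law to those of $\mathbb T$. Around two random nodes they become independent [4, 9].

A *field* is a random labeling $U$ of the nodes of $\mathbb T$ with the following properties:

- $\mathbb EU_o^2<\infty$, and $r_e=\xi_e+U_v+U_{v'}>0$ on every link.
- It is *invariant*: $\mathbb E\sum_{v\sim o}f(o,v)=\mathbb E\sum_{v\sim o}f(v,o)$ for every function $f\ge0$ of the labeled tree and an oriented link.
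- With $y_e=1/r_e$, the excess $X_o=\lim_K\big(\sum_{e\ni o,\ \xi_e\le K}y_e-\ln K\big)-x$ exists and is integrable.

The field is *balanced* if $X_o=0$. We write $A_o=\lim_K\big(\sum_{e\ni o,\ \xi_e\le K}(1+\xi_e)^{-1}-\ln K\big)$, which has all moments.

**Lemma 3.** *Let $U,\tilde U$ be fields that are conditionally independent given $\mathbb T$, and let $\Delta=\tilde U-U$. For every odd, bounded, non-decreasing $\phi$,*

$$\mathbb E\big[(\tilde X_o-X_o)\phi(\Delta_o)\big]\le0 .$$

*If both fields are balanced, then $\Delta_v=-\Delta_o$ for all $v\sim o$.*

*Proof.* Invariance of a field means that its conditional law given the tree is unchanged when the root moves to a neighbor. The product of two such conditional laws has the same property, so the pair is invariant.

By (4) and invariance,

$$\mathbb E\sum_{e\ni o}(d_e)_-\le2\,\mathbb E\Big[|U_o|\sum_{e\ni o}(1+\xi_e)^{-2}\Big]<\infty .$$

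Since $\sum_{e\ni o}d_e=X_o+x-A_o$ is integrable, so is $\sum_{e\ni o}|d_e|$. The same holds for $\tilde U$. We may therefore sum $\tilde y_e-y_e=-y_e\tilde y_e(\Delta_o+\Delta_v)$ over $v\sim o$ and symmetrize:

$$\mathbb E\big[(\tilde X_o-X_o)\phi(\Delta_o)\big]=-\frac12\,\mathbb E\sum_{v\sim o}y_e\tilde y_e(\Delta_o+\Delta_v)\big(\phi(\Delta_o)+\phi(\Delta_v)\big).$$

Every term of the sum is non-negative. For $\phi=\arctan$, a term vanishes only if $\Delta_o+\Delta_v=0$. ∎

Fields arise in two ways: from the finite model and from fixed points of the recursion.

**Lemma 4.** *Suppose $b-\ln n-\kappa\to x$. The finite graphs labeled by $u$ and rooted at a uniform node are tight for convergence of balls. Every subsequential limit $U^\circ$ is a balanced field, and $U^\circ_o$ has all moments.*

*Proof.* By Lemma 1(b) and the averaging rule, the sum of $|u|$ over a ball is tame. This gives tightness, and Fatou's lemma gives the moments. Invariance holds for a uniform root and passes to the limit. Tameness of $Y$ keeps $r_e>0$ in the limit.

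By (1),

$$\sum_{e\ni v,\ \xi_e\le K}y_e-\ln K-(b-\ln n-\kappa)=-\sum_{e\ni v,\ \xi_e>K}d_e-\Big[\sum_{e\ni v,\ \xi_e>K}\frac1{1+\xi_e}-\ln\frac nK-\kappa\Big].$$

The first term on the right is bounded by $K^{-1/4}$ times a tame function. The bracket has mean $O(1/K)+o(1)$ and variance $O(1/K)$. So in the limit the truncated excess tends to $0$ in probability as $K\to\infty$. It converges almost surely, because $\sum_{e\ni o}|d_e|<\infty$ by Lemma 1(c) and Fatou's lemma. ∎

**Lemma 5.** *A regular fixed point $\nu$ of $\mathcal T_R$ with $\mathbb EV(0)^2<\infty$ generates a field in which $U_o$ has the law of $V(0)$. For $R=\infty$ this field is balanced. For $R<\infty$,*

$$X_o=U_o/R+\tau,\qquad|\tau|\le|A_o-x|,$$

*where $\tau>0$ only if $U_o=R+1$, and $\tau<0$ only if $U_o=-R$.*

*Proof.* By Kolmogorov's extension theorem, we can attach to each node a function $V_v$ of law $\nu$, computed by the recursion from the independent functions of its children. Put $U_o=V_o(0)$. For each child $v'$ of a labeled node $v$, put $y=m_{v'}(U_v)$ and $U_{v'}=V_{v'}(y)$.

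The function $V_{v'}$ is continuous and tends to $R+1$ at $+\infty$, while $U_v\ge-R$. Hence $y$ is finite and $1/y=\xi_e+U_v+U_{v'}$.

By Mecke's formula, summing over the links at the root amounts to joining two independent decorated trees by a link whose cost $\xi$ is integrated against Lebesgue measure. Let $V,V'$ be the root functions of the two trees, computed without that link. If the link carries mass $y$, the equation defining $U_o$ is the equation defining $V(y)$. So the labels at the two ends are $V(y)$ and $V'(y)$, and $y$ is the unique root of

$$\frac1y=\xi+V(y)+V'(y). \tag{8}$$

The remaining labels are generated by the same rule on both sides. This description is symmetric, which proves invariance.

Finally, $X_o=S(U_o)-x$. This gives balance for $R=\infty$ and the sign conditions on $\tau$ for $R<\infty$. If $U_o=R+1$, then $r_e\ge1+\xi_e$ at the root, so $0\le\tau\le X_o\le A_o-x$. If $U_o=-R$, all these inequalities are reversed. ∎

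**Existence in Theorem 1.** For $R<\infty$, the map $\mathcal T_R$ acts continuously on the compact convex set of laws of functions with values in $[-R,R+1]$. The Schauder–Tychonoff theorem gives a fixed point $\nu_R$. Let $U^R$ be its field.

Compare $U^R$ with a limit $U^\circ$ from Lemma 4. In Lemma 3, take for $\phi$ a truncation of the identity and remove the truncation by dominated convergence:

$$\mathbb E\big[(U_o^R/R+\tau)(U^R_o-U^\circ_o)\big]\le0 .$$

The product $\tau(U_o^R-U_o^\circ)$ can be negative only when $|U_o^\circ|>R$. In that case it is at least $-|\tau|(U_o^\circ)^2/R$. Therefore

$$\mathbb E\big[U_o^R(U_o^R-U_o^\circ)\big]\le\mathbb E\big[|A_o-x|\,(U_o^\circ)^2\big]<\infty .$$

It follows that $\mathbb E(U_o^R)^2$ is bounded uniformly in $R$. By (7), so is $[\nu_R]$.

By Lemma 2(d), any limit point $\nu$ as $R\to\infty$ is a regular fixed point of $\mathcal T_\infty$. It is carried by continuous functions, so the laws of $V(0)$ converge and $\mathbb EV(0)^2<\infty$. Its marginals are admissible by (7), and they solve (6). Lemma 2(c) with $z=e^{2-x}$ and $u=-t$ gives the tail bound in the theorem.

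**Uniqueness in Theorem 1.** Let $F$ be an admissible solution. The laws on $\mathcal V$ with marginals $F(\cdot,w)$ form a convex set on which $[\nu]$ is bounded. This set is nonempty, by the quantile coupling. It is closed, because marginals pass to the limit for almost every $w$ and $F$ is continuous. By (6), $\mathcal T_\infty$ maps it into itself, so it contains a fixed point. Let $U$ be the resulting balanced field.

Build $\tilde U$ in the same way from a second admissible solution $\tilde F$, possibly equal to $F$. Take it conditionally independent of $U$ given $\mathbb T$. Lemma 3 gives $\Delta_j=-\Delta_o$ for every child $j$ of the root.

For any $\delta>0$ we have $V_j(0)\le U_j\le V_j(\delta)$ for all large $j$. By the law of large numbers, the averages of $U_j$ over the first children converge to $\mathbb EV(0)=\mathbb EU_o$. The same holds for $\tilde U$. Hence $-\Delta_o=\mathbb E\Delta_o$, which forces $\Delta_o=0$.

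Two conditionally independent variables that coincide are functions of the conditioning variable. So $U=\tilde U=h$, where the labeling $h$ is *a measurable function of the costs on $\mathbb T$*.

It remains to recover $F$ from $h$. In (8), decorate each of the two trees with the functions of both solutions. For almost every $\xi$, the two solutions give the same labels, hence the same $y$, and $V(y)=\tilde V(y)$. As $\xi$ varies, $y$ covers all $w>0$ with $V(w)+V'(w)<1/w$. By continuity, $V(w)=\tilde V(w)$ for all such $w$.

For fixed $w>0$, the variable $V'(w)$ is independent of $(V,\tilde V)$, and it is unbounded below by Lemma 2(c). Thus $V(w)=\tilde V(w)$ almost surely. So $F=\tilde F$ for $w>0$, and (6) extends the equality to all $w$.

### 3.3 Full model

By Lemma 3, every limit $U^\circ$ of the finite model satisfies $U^\circ_o+U^\circ_v=h_o+h_v$ for $v\sim o$. The multipliers are therefore determined locally up to a gauge shift. We must show that this shift does not vary across the finite graph.

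Choose a bounded continuous function $h^\epsilon$ of a ball such that $\mathbb E(h_o-h_o^\epsilon)^2\le\epsilon^2$. Evaluate it at each node of the finite graph, with value $0$ if the ball is not a tree. Put $f_v=\pm(u_v-h_v^\epsilon)$, with opposite signs in the two layers.

The sum of $|f_v-f_{v'}|$ over the $k$ cheapest links at $v$ is tame, hence uniformly integrable on an event of probability tending to one. Its mean on that event converges, along every subsequence of Lemma 4, to

$$\mathbb E\sum_{j\le k}\big|(h-h^\epsilon)_o+(h-h^\epsilon)_j\big|\le C\epsilon .$$

The last bound follows from invariance and Cauchy–Schwarz, since the number of neighbors that have $o$ among their $k$ cheapest is Poisson with mean $k$.

Apply (5) to the positive and negative parts of $f-\operatorname{median}(f)$. This shows that $f$ is close to a constant in $\|\cdot\|_1$. The average of $f$ tends to $0$ in probability, because $u$ has the same sum in both layers and the averages of $h^\epsilon$ in both layers tend to $\mathbb Eh_o^\epsilon$. Therefore

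$$\limsup_n\ \mathbb E\min\big(1,\|u-h^\epsilon\|_1\big)\le C\epsilon .$$

Ball sizes are tame, so a small fraction of the nodes meets only a small fraction of the balls. Letting $\epsilon\to0$, we obtain:

> **(L)** The average over either layer of any bounded continuous function of the labeled ball converges in probability to its expectation under $(\mathbb T,h)$.

Since $u$ is tame, its moments converge as well. This completes the proof of Theorem 1. ∎

### 3.4 Thermodynamic observables

**Theorem 2.** *The function $D$ is infinitely differentiable, $D'>0$, and*

$$D(x)\sim-e^{-x}\quad(x\to-\infty),\qquad D(x)\to\zeta(2)\quad(x\to+\infty).$$

*In the model of Section 2, every derivative of $D_n$ converges in probability to that of $D$, locally uniformly in $x$. For every sequence $b_n\to\infty$, with $x_n=b_n-\ln n-\kappa$,*

$$\mathcal E_n=\frac n{b_n}+D(x_n)+o_P(1+e^{-x_n}). \tag{9}$$

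*Proof. Smoothness.* By Lemma 1(d), each derivative of $D_n$ is bounded by a constant on compact sets, w.h.p. Theorem 1 and the Arzelà–Ascoli theorem give $D\in C^\infty$ and the convergence of the derivatives.

Define the positive semidefinite operator

$$(Qa)_v=\sum_{e=vv'}y_e^2(a_v+a_{v'}).$$

Differentiating (1) gives $Q\dot u=-\mathbf 1$, where $\dot u=\partial_bu$. By Cauchy–Schwarz,

$$nD_n'=\dot u\cdot Q\dot u\ge\frac{(\mathbf 1\cdot Q\dot u)^2}{\mathbf 1\cdot Q\mathbf 1}=\frac n{\|Y\|_1}.$$

Since $Y$ is tame, $D'>0$.

*Dense side.* Suppose $b\to\infty$ and $x\to-\infty$. Put $z=e^{-x}$, and let $a^b$ be the constant vector with entries $z/2$. The gradient of $\Phi_b$ at $a^b$ is $g_v(z)-b$, and $\|g(z)-b\|_2=o_P(1)$ by (3). Concavity and Lemma 1(b) give

$$\Phi^*(b)\le\Phi_b(a^b)+o_P(nz).$$

Fix $\delta>0$. Apply this bound at $b\pm\delta$, and use $\Phi^*(b)\ge\Phi_b(a^{b\pm\delta})$. Convexity of $\Phi^*$ then yields

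$$-ze^{\delta}-o_P(z)\le\frac{\Phi^*(b)-\Phi^*(b-\delta)}{n\delta}\le D_n\le\frac{\Phi^*(b+\delta)-\Phi^*(b)}{n\delta}\le-ze^{-\delta}+o_P(z).$$

Hence $e^xD_n\to-1$ in probability along every such sequence. By Theorem 1 and a diagonal choice of $n$, $e^xD(x)\to-1$.

*Sparse side.* For uniform costs, $\mathrm{OPT}_n\to\zeta(2)$ in probability [4, 6]. This extends to our densities by the quantile coupling with uniform costs. Indeed, tameness of $u^0$ shows that both optimal matchings use only costs $O(n^{-1/2})$, and the coupling changes such costs by a factor $1+o(1)$.

Summing $r_e>0$ over the optimal matching gives $D_n\le\mathrm{OPT}_n$. For the lower bound, let $a=u^0+\delta/2$, so that $r_e(a)\ge\delta$. With $\sigma_e=|a_v+a_{v'}-1|$,

$$\Big|\frac1{r_e(a)}-\frac1{1+\xi_e}\Big|\le\frac{\sigma_e(1+\sigma_e/\delta)}{(1+\xi_e)^2}.$$

So at $b_*=\ln n+\kappa$ the gradient of $\Phi_{b_*}$ at $a$ is tame. Concavity gives $\Phi^*(b_*)\le\Phi_{b_*}(a)+C_\delta n$ w.h.p. On this event, for all $x>0$,

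$$nxD_n\ge\Phi^*(b)-\Phi^*(b_*)\ge\Phi_b(a)-\Phi_{b_*}(a)-C_\delta n=nx(\mathrm{OPT}_n-\delta)-C_\delta n .$$

Thus $D(x)\to\zeta(2)$, and $D_n\to\zeta(2)$ in probability whenever $x_n\to+\infty$.

Finally, (9) follows from (2) by passing to subsequences along which $x_n$ converges in $[-\infty,\infty]$. ∎

The mean-field formula is thus the left asymptote of the exact solution. It is negative at every coupling, whereas $D$ changes sign exactly once. Since $\partial_b\Phi^*=nD_n$, the limiting free energy has no singularity of finite order in the window.

### 3.5 Comparison with hard constraints

The partition function of [1] imposes the strengths exactly. Let $\mathcal E_n^{\rm hard}$ be the mean energy of that ensemble, normalized as in (2). It has the same window and the same two asymptotes.

**Corollary.** *Under the assumptions of Section 2, let $b\to\infty$. Then $\mathcal E_n^{\rm hard}-\mathcal E_n$ is $O_P(1)$ if $x$ stays bounded, and $o_P(1+e^{-x})$ if $|x|\to\infty$.*

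*Proof.* Put $t_e=\beta W_e/n$ and

$$Z(b)=\int_{t\ge0} e^{-\sum_e\xi_et_e}\prod_v\delta\Big(\sum_{e\ni v}t_e-b\Big)\,dt,$$

with one redundant constraint omitted. Then $Z=e^{-\Phi^*}p$, where $p$ is the canonical density of the remaining $2n-1$ strengths at their mean. We bound $p$ in the spirit of [11].

The density of the strengths is log-concave, so by Jensen's inequality $\ln p$ is at least minus its entropy. The strength at $v$ has variance $Y_v$. Hence $\ln p\ge-\frac12\sum\ln(2\pi eY_v)$, with the sum over those $2n-1$ nodes.

By (5), $H$ is connected. Conditioning on the weights outside a spanning tree of $H$ gives $p\le\prod_{e\in\rm tree}r_e$. Also $\sum_{e\in H}r_e\le\sum_v\deg_H(v)(\ell_v+|u_v|)$. Lemma 1 and concavity of the logarithm now show that, w.h.p.,

$$|\ln Z+\Phi^*|\le Cn\ln(2+x_++e^{-x})\qquad\text{for all }b\ge b_0 .$$

The function $-\ln Z$ is convex in $b$ by Prékopa's theorem. By scaling, its derivative is $n\mathcal E_n^{\rm hard}-(n-1)^2/b$. Compare its difference quotients with those of $\Phi^*$ and apply Theorem 2. Use step $1$ for bounded $x$, step $x/2$ for $x\to+\infty$, and an arbitrarily small fixed step for $x\to-\infty$. ∎

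## 4 Weight distribution and the spanning tree

For uniform costs, mean-field theory predicts that the mean weights have density proportional to $w^{-2}$, with a sharp upper cutoff [1]. In our units it gives $n(1/w-e^{-x})_+$ links with $y_e>w$. The exact law keeps this power at small weights but has no cutoff.

**Theorem 3.** *In the model of Section 2, suppose $b-\ln n-\kappa\to x$. For every $w>0$, in probability,*

$$\frac1n\#\{e:y_e>w\}\to\mathcal N_x(w):=\iint\Big(\frac1w-s-s'\Big)_+F_x(ds,w)\,F_x(ds',w).$$

*As $w\to0$, $\mathcal N_x(w)=1/w+D(x)+o(1)$. The function $\mathcal N_x$ is everywhere positive and decays faster than every power as $w\to\infty$.*

*Let $M_n$ be the fraction of the mass of $\langle W\rangle$ carried by its maximum spanning tree. Then, in probability,*

$$b\,M_n\to2\int_0^\infty\mathbb E\Big[1-\frac1{|\mathcal C_w(o)|}\Big]dw\in(0,\infty),$$

*where $\mathcal C_w(o)$ is the cluster of the root formed by the links with $y_e>w$ in $(\mathbb T,h)$.*

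*Proof.* A link with $y_e>w$ and $\xi_e>K>2/w$ has $|d_e|>w/2$. By Lemma 1(c), w.h.p. there are at most $CnK^{-1/4}/w$ such links. The remaining links are counted by (L).

By (8), a link has $y>w$ exactly when $\xi<1/w-V(w)-V'(w)$, and $y=w$ has measure zero. Integrating over $\xi$ gives $\mathcal N_x(w)$. Its expansion at $0$ follows from dominated convergence. It is positive because $V(w)$ is unbounded below. For every $p\ge1$ it is at most $\mathbb EY_o^p/w^{2p}$.

By Kruskal's algorithm, the maximum spanning tree has $y$-weight

$$\int_0^\infty\sum_v\Big(1-\frac1{|\mathcal C_w(v)|}\Big)dw,$$

while the total weight is $nb$. The integrand is $2n$ minus the number of clusters, so deleting one link changes it by at most one. We may therefore discard the links with $\xi_e>K$, apply (L) with cluster sizes truncated at a large constant, and remove both truncations.

After division by $2n$, the integrand is at most $\min(1,\|Y\|_1/w^2)$. This justifies integration over $w$ and shows that the limit is finite. The limit is positive because $\mathcal N_x>0$. ∎

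## 5 Conclusion

We have solved the canonical SOT model with equal strengths, for the class of costs in Section 2, in the window $\beta\bar\omega=\ln n+O(1)$. In this window the local constraints cannot be replaced by a global one. The multipliers, the energy and the distribution of the mean weights follow from Eq. (6), which does not depend on the cost density.

The solution supports the smooth-crossover picture of [1] in the regime where the mean-field derivation no longer applies. It also shows how the two orders of limits are joined: the crossover function begins on the mean-field curve and ends at $\zeta(2)$. Because the window has finite width and sits at $\ln n$, the change looks abrupt when the coupling is measured in units of $\ln n$.

We have not proved that $D$ is real analytic, nor treated unequal strengths. For hard constraints we have obtained the two asymptotes and an $O(1)$ comparison inside the window, but not the crossover function itself.

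## Appendix A. Bounds on the multipliers: proof of Lemma 1

**Expansion.** For a set $B$ of nodes in one layer, let $N(B)$ be the set of other endpoints of their $k$ cheapest links. For every integer $L\ge2$ there is $k$ such that, w.h.p.,

$$|N(B)|\ge\min(L|B|,\,7n/8)\quad\text{for all }B. \tag{10}$$

It suffices to treat $s=|B|\le\lceil7n/8L\rceil$, for which $Ls\le0.9n$ when $n$ is large. The nodes of one layer choose independent uniform $k$-sets. So the probability of a failure at size $s$ is at most

$$\binom ns\binom n{Ls}\Big(\frac{Ls}n\Big)^{ks}\le\Big[Le^{L+1}\Big(\frac{Ls}n\Big)^{k-L-1}\Big]^s\le\Big(\frac{Ls}{2n}\Big)^s$$

for $k$ large enough. The sum over $s$ tends to $0$.

**Part (a).** Take $L=2$. A set of at most $n$ nodes splits by layers into $B$ and $B'$, with $|B'|\le\min(|B|,n/2)$. By (10),

$$|N(B)\setminus B'|\ge\tfrac38|B|\ge\tfrac3{16}\big(|B|+|B'|\big).$$

Integrating this over the level sets of $\psi$ gives (5). The degrees are tame by the averaging rule, since

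$$\mathbf 1_{e\in H}\le(1+\ell_v+\ell_{v'})^2(1+\xi_e)^{-2}.$$

**Part (b).** Fix an integer $q>p$, and use (10) with $L=2\cdot4^{q+1}$ and its own $k$. Put

$$\Gamma(t)=\sum_v\big(|g_v(t)-\bar g(t)|-1\big)_+ .$$

Bernstein's inequality gives $\mathbb P(|g_v(t)-\bar g(t)|>s)\le2e^{-cts}$ for $s,t\ge1$. Hence the variables

$$\ell_v^q+\sum_{t=1,2,4,\dots}t^q\big(|g_v(t)-\bar g(t)|-1\big)_+$$

have bounded second moments. They are i.i.d. within each layer, so w.h.p.

$$\Gamma(t)+\#\{v:\ell_v>t\}\le Cnt^{-q}\qquad\text{for all }t=1,2,4,\dots \tag{11}$$

The rest of the argument is deterministic.

*A cut inequality.* For $a\in\mathbb R$ and $t>0$, let $I=\{i:u_i>a\}$ and $J=\{\alpha:u_\alpha<t-a\}$. On $I\times J^c$ we have $y_e\le(\xi_e+t)^{-1}$, and on $I^c\times J$ the reverse inequality holds. By (1),

$$b(|I|-|J|)=\sum_{I\times J^c}y_e-\sum_{I^c\times J}y_e\le\sum_{i\in I}g_i(t)-\sum_{\alpha\in J}g_\alpha(t).$$

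Thus $(b-\bar g(t))(|I|-|J|)\le|I|+|J|+\Gamma(t)$. If $b-\bar g(t)\ge3$, we obtain

$$|I|\le2|J|+\Gamma(t). \tag{12}$$

The same holds with the layers exchanged.

Let $t_0$ be the smallest power of two above $C_0(1+e^{-x})$. By (3) and (11), for $b_0$ and $C_0$ large we have $b-\bar g(t)\ge3$ and $\Gamma(t)<n/4$ for all powers of two $t\ge t_0$.

*Location.* Change the gauge temporarily so that the $\lceil n/4\rceil$-th smallest multiplier is the same in both layers. Suppose this value exceeded $t_0$. With $a=t_0$ and $t=2t_0$, we would have $|I|\ge3n/4$ and $|J|\le n/4$, contradicting (12). So at most $3n/4$ nodes of each layer have $u_v>t_0$.

*Tails.* Let $n_\pm(t)=\#\{v:\pm u_v>t\}$, and let $t\ge t_0$ be a power of two. Let $B$ be the set of nodes of one layer with $u_v<-2t$ and $\ell_v\le t$. Since $r_e\ge0$, every node of $N(B)$ has multiplier greater than $t$. So $|N(B)|\le3n/4$, and (10) gives $|N(B)|\ge L|B|$.

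Combining this with (11), and using (12) at level $a=4t$ with parameter $2t$, we get

$$n_-(2t)\le\frac{n_+(t)}L+Cnt^{-q},\qquad n_+(4t)\le2n_-(2t)+Cnt^{-q}.$$

Since $2/L=4^{-q-1}$, iteration gives $n_\pm(4^jt_0)\le Cn4^{-jq}$. Hence $\|u\|_p\le Ct_0$. Restoring the original gauge shifts each multiplier by at most $\|u\|_1$.

For $u^0$, matched pairs satisfy $u^0_i+u^0_{\pi(i)}=-\xi_{i\pi(i)}\le0$. So $|I|\le|J|$ for all $a$ and all $t>0$, and the same proof applies with a constant $t_0$.

**Part (c).** By (1), $\sum_{e\ni v}d_e=x-A_v$. Using (4),

$$\sum_{e\ni v}|d_e|\le x-A_v+2\sum_{e=vv'}\frac{|u_v|+|u_{v'}|}{(1+\xi_e)^2},\qquad Y_v\le2\sum_{e\ni v}\frac1{(1+\xi_e)^2}+2\Big(\sum_{e\ni v}|d_e|\Big)^2 .$$

Part (b) and the averaging rule give tameness of both functions. Applied to $u/(1+e^{-x})$, they also give the bound on $\|Y\|_1$.

Since $|d_e|=y_e|u_v+u_{v'}-1|/(1+\xi_e)$, Cauchy–Schwarz gives

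$$\sum_{e\ni v,\ \xi_e>K}|d_e|\le K^{-1/4}\,Y_v^{1/2}\Big(\sum_{e=vv'}\frac{(u_v+u_{v'}-1)^2}{(1+\xi_e)^{3/2}}\Big)^{1/2}.$$

The factor multiplying $K^{-1/4}$ is tame.

**Part (d).** We first show that if $Qa=f$, with $f$ tame and $\sum_ia_i=\sum_\alpha a_\alpha$, then $a$ is tame.

Change the signs of $a$ and $f$ on the second layer. The equation becomes $\sum_{e=vv'}y_e^2(a_v-a_{v'})=f_v$, with $\sum_va_v=0$. Let $\psi=(a-\operatorname{median}(a))_+$. Fix $s\ge2$, and put $\sigma=s-\frac12$ and $\Psi_e=\max(\psi_v,\psi_{v'})$. Testing the equation against $\psi^\sigma$ gives

$$\sum_ey_e^2(\psi_v-\psi_{v'})^2\,\Psi_e^{\sigma-1}\le\sum_v|f_v|\psi_v^\sigma .$$

The function $G_v=\sum_{e\in H,\ e\ni v}r_e^2$ is tame, because $r_e\le\ell_v+\ell_{v'}+|u_v|+|u_{v'}|$ on $H$. Apply (5) to $\psi^s$, and then Cauchy–Schwarz with $y_er_e=1$:

$$\sum_v\psi_v^s\le6s\sum_{e\in H}|\psi_v-\psi_{v'}|\,\Psi_e^{s-1}\le6s\Big(\sum_v|f_v|\psi_v^\sigma\Big)^{1/2}\Big(\sum_vG_v\psi_v^\sigma\Big)^{1/2}.$$

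Hölder's inequality now yields

$$\|\psi\|_s\le36s^2\,\|f\|_{2s}\,\|G\|_{2s}.$$

The negative part is treated in the same way, and $\sum_va_v=0$ bounds the median. So $a$ is tame.

Now differentiate (1) $j$ times. For $j=1$ we get $Q\,\partial_bu=-\mathbf 1$. For $j\ge2$, $(Q\,\partial_b^ju)_v$ is a finite linear combination of terms

$$\sum_{e\ni v}y_e^{l+1}\,\partial_b^{j_1}r_e\cdots\partial_b^{j_l}r_e,\qquad l\ge2,\quad1\le j_1,\dots,j_l<j .$$

We have $y_e^{l+1}\le y_e^2\,Y_v^{(l-1)/2}$. By the averaging rule with $c_e=y_e^2$, these terms are tame whenever the lower derivatives of $u$ are. Induction on $j$ completes the proof. ∎

## Appendix B. Derivation of the single-node recursion: proof of Lemma 2

**Part (a).** The function $w\mapsto1/w-V_j(w)$ starts at $+\infty$ and is strictly decreasing where finite. Hence $m_j(u)\in(0,\infty]$ is non-increasing in $u$ and jointly continuous in $(u,V_j)$.

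If $\xi_j\ge2(1+|u|+V_j(0)_-)$, then

$$\frac1{\xi_j+|u|+V_j(1-)_+}\le m_j(u)\le\frac1{\xi_j-|u|-V_j(0)_-}\le\frac2{\xi_j},$$

and so

$$\Big|m_j(u)-\frac1{1+\xi_j}\Big|\le\frac{2\big(1+|u|+V_j(0)_-+V_j(1-)_+\big)}{\xi_j^2}. \tag{13}$$

The expected number of points $\xi_j>K$ that violate the condition is $O(1/K)$. The expected sum of the right side of (13) over $\xi_j>K$ is also $O(1/K)$. Both estimates are uniform for bounded $u$ and bounded $[\nu]$. Thus

$$S(u)=A_o+\sum_j\Big(m_j(u)-\frac1{1+\xi_j}\Big),$$

and the tail of this series converges locally uniformly in $u$. This proves continuity.

As $u\to+\infty$, each $m_j(u)$ decreases to $0$. Since $\sum_j(1+\xi_j)^{-1}=\infty$, we get $S(u)\to-\infty$. As $u\to-\infty$, each $m_j(u)$ eventually reaches $1$, so $S(u)\to+\infty$.

Suppose $S(u)=S(u')<\infty$ for rationals $u<u'$. Then $m_j(u)=m_j(u')$ for all $j$. So each $V_j$ jumps by at least $u'-u$ at the point $m_j(u)$, and these points tend to $0$. By right-continuity, there is $\delta>0$ with $\mathbb P(V(\delta)-V(0)<u'-u)>0$. Almost surely, infinitely many $V_j$ then have no such jump in $(0,\delta]$, a contradiction.

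**Part (b).** The masses $m_j(u)$ with $\xi_j\le K$ form a Poisson process. The mean number of them that exceed $w$ is

$$\Pi_K(w)=\mathbb E\min\big(K,\,(1/w-u-V(w))_+\big).$$

So the truncated strength $S_K=\sum_{\xi_j\le K}m_j(u)-\ln K$ satisfies

$$\ln\mathbb Ee^{-\theta S_K}=\theta\ln K-\theta\int_0^\infty e^{-\theta w}\,\Pi_K(w)\,dw .$$

The expansion of the exponential integral gives

$$\int_0^\infty e^{-\theta w}\min(K,1/w)\,dw=\ln K+1-\gamma-\ln\theta+o(1).$$

The difference $\Pi_K(w)-\min(K,1/w)$ is bounded uniformly in $K$ and $w$. For $w<1$ its absolute value is at most $|u|+\mathbb E|V(w)|$, and for $w\ge1$ it is at most $1+|u|+\mathbb EV(0)_-$. By dominated convergence, $\ln\mathbb Ee^{-\theta S_K}$ tends to the stated expression. Convergence at $2\theta$ gives uniform integrability, so the limit is $\ln\mathbb Ee^{-\theta S(u)}$.

Conditioned on being finite, $S(u)$ is infinitely divisible with infinite Lévy measure. Such a law has no atoms [13, Theorem 27.4].

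**Part (c).** The points $\chi_j=\xi_j+u+V_j(0)$ form a Poisson process of density at most one. When $\chi_j>0$ we have $m_j(u)\le1/\chi_j$. With probability $\exp\{-\mathbb E(z-u-V(0))_+\}$, no point lies in $(-\infty,z]$.

This event is independent of the sums

$$\Sigma_K=\sum_{\xi_j\le K,\ \chi_j>z}\frac1{\chi_j},$$

and on it $S(u)\le\liminf_K(\Sigma_K-\ln K)$. Integrating over $\xi$ gives $\limsup_K(\mathbb E\Sigma_K-\ln K)\le-\ln z$. Since $e^t-1-t\le t^2$ on $[0,1]$,

$$\ln\mathbb Ee^{z(\Sigma_K-\mathbb E\Sigma_K)}\le\int_z^\infty(z/\chi)^2\,d\chi=z .$$

Hence $\mathbb P(\Sigma_K>\mathbb E\Sigma_K+2)\le e^{-z}$, and Fatou's lemma gives the claim.

**Part (d).** Use the same Poisson points for all $l$. By Skorokhod's theorem, let each response function converge almost surely as $l\to\infty$. Then each $m_j(u)$ converges. By the uniform estimates following (13), $S(u)$ converges in probability in $(-\infty,\infty]$ for every $u$.

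The limit function crosses each finite level strictly, by part (a). So the roots defining $\hat V(w)$, and their projections, converge in probability for every $w$. This implies convergence in law in $\mathcal V$. ∎
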